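\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\exc}[2]{{\rm exc}\left(#1,#2\right)}
\newcommand{\Inc}[2]{{\rm Inc}(#1,#2)}
\newcommand{\SFix}[1]{{\rm SFix}(#1)}

\title[On a one-step construction of set-inclusion points]
{On a one-step construction of set-inclusion points of multivalued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A theorem of A. Uderzo gives solvability and a global error bound for
the inclusion $\Phi(x)\subseteq\Psi(x)$, where $\Psi$ is set-covering
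and $\Phi$ is Lipschitz with a smaller constant. Its original proof
relies on the Ekeland variational principle. In this note the theorem is
derived from a single use of the definition of set-covering and the
triangle inequality. The error bound keeps its constant, while two
hypotheses, completeness of the domain and upper semicontinuity of
$\Psi$, are removed. Consequences for strongly fixed points and for
exact penalization are drawn.
\end{abstract}

\maketitle


\section{Introduction and preliminaries}

Existence theorems in metric spaces usually produce a solution as a
limit. An approximate solution is corrected, the correction creates a
smaller error, and completeness makes the repeated corrections converge.
This pattern is common to the contraction principle, to its multivalued
version by S.B. Nadler (see \cite{Nadl69}), to the perturbation theorems
of L.M. Graves and A.A. Milyutin (see \cite{DmMiOs80,Grav50}), and to the
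theorem of A.V. Arutyunov on coincidence points of a covering and a
Lipschitz mapping (see \cite{Arut07,Arut12}). Continuing this line,
A. Uderzo introduced set-covering mappings in \cite{Uder15} and used them
to solve inclusions of the form $\Phi(x)\subseteq\Psi(x)$. His main
result, \cite[Theorem 3.3]{Uder15}, assumes that the domain is complete,
that $\Psi$ is Hausdorff upper semicontinuous and set-covering with
constant $\alpha$, and that $\Phi$ has bounded values and is Lipschitz
with constant $\beta<\alpha$. It asserts that solutions exist and that a
global error bound holds with constant $1/(\alpha-\beta)$. The proof
first shows that the excess of $\Phi(x)$ over $\Psi(x)$ is lower
semicontinuous in $x$, then applies the Ekeland variational principle
(see \cite{Ekel74}) to this function, and concludes by contradiction.
No other proof seems to have appeared. Later work on the related
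inclusion $F(x)\subseteq C$, with $C$ a convex cone, also employs
completeness, through the Ekeland principle or a Caristi-type condition
(see \cite{Uder18,Uder24}).

The present note shows that Uderzo's theorem needs no limiting process,
either explicit or contained in a quoted principle. If the set-covering
property is invoked once, with the radius that appears in the desired
error bound, the point it returns is already a solution. The closest
antecedent of this argument is in \cite{Uder15} itself. Proposition 2.13
of that paper proves that set-covering survives the addition of a
single-valued Lipschitz mapping, by one use of the definition and the
splitting $\alpha r=\beta r+(\alpha-\beta)r$, and Remark 2.14 there
points out that completeness plays no role in this. The contribution
made here is to observe that the same splitting, applied to excesses and
with a suitable $r$, proves the whole existence theorem, for multivalued
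$\Phi$ and in arbitrary metric spaces.

The material is arranged in three sections. The remainder of this one
fixes the notation. Section \ref{Sect:2} recalls the set-covering
property. Section \ref{Sect:3} contains the theorem and its proof,
followed by a comparison with the earlier argument and two applications.

All metric spaces are nonempty and their metrics are written $d$. As in
\cite{Uder15}, every set-valued mapping has nonempty closed values. For a
point $x$, nonempty subsets $A$, $C$ of the same space, and $r>0$, put
$$
   \dist{x}{C}=\inf_{c\in C}d(x,c),\qquad
   \exc{A}{C}=\sup_{a\in A}\dist{a}{C},
$$
$$
   \ball{C}{r}=\{z:\ \dist{z}{C}\le r\},\qquad
   \ball{x}{r}=\ball{\{x\}}{r}.
$$
Thus $\exc{A}{C}\le r$ means exactly that $A\subseteq\ball{C}{r}$. A
mapping $\Phi:X\rightrightarrows Y$ is Lipschitz on $X$ with constant
$\beta\ge 0$ when $\exc{\Phi(x_1)}{\Phi(x_2)}\le\beta d(x_1,x_2)$ for all
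$x_1,\,x_2\in X$.

\begin{remark}
The only auxiliary fact needed is the familiar triangle inequality
\begin{equation}   \label{in:triangle}
   \exc{A}{C}\le\exc{A}{B}+\exc{B}{C}
\end{equation}
for nonempty sets $A$, $B$, $C$. To check it, note that for $a\in A$ and
$b\in B$ one has
$\dist{a}{C}\le d(a,b)+\dist{b}{C}\le d(a,b)+\exc{B}{C}$. Then take the
infimum over $b$ and the supremum over $a$.
\end{remark}


\section{Set-covering mappings}   \label{Sect:2}

Ordinary covering with constant $\alpha$ asks that each point of
$\ball{\Psi(x)}{\alpha r}$ belong to $\Psi(u)$ for some
$u\in\ball{x}{r}$. In the following notion, taken from
\cite[Definition 2.1]{Uder15}, one $u$ must serve for all these points.

\begin{definition}
Let $X$, $Y$ be metric spaces and let $\alpha>0$. One calls
$\Psi:X\rightrightarrows Y$ {\it set-covering} on $X$ with constant
$\alpha$ if, for each $x\in X$ and each $r>0$, there is $u\in X$ with
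\begin{equation}   \label{in:setcov}
   d(u,x)\le r\qquad\hbox{and}\qquad
   \ball{\Psi(x)}{\alpha r}\subseteq\Psi(u).
\end{equation}
\end{definition}

Many instances are given in \cite[Section 2]{Uder15}. The next one shows
that the property entails neither completeness of $X$ nor Hausdorff upper
semicontinuity of $\Psi$. The latter means that
$\exc{\Psi(z)}{\Psi(x)}\to 0$ as $z\to x$, for every $x\in X$.

\begin{example}   \label{ex:halfline}
Let $X=(0,+\infty)$ and $Y=\R$ carry the usual distance. Given $\alpha>0$
and a nondecreasing function $h:X\longrightarrow\R$, set
$$
   \Psi(x)=(-\infty,\alpha x+h(x)].
$$
The point $u=x+r$ satisfies \eqref{in:setcov}, so $\Psi$ is set-covering
with constant $\alpha$ on the incomplete space $X$. For
$h(x)=\lceil x\rceil$ one has $\exc{\Psi(z)}{\Psi(1)}\ge 1$ whenever
$z>1$, so Hausdorff upper semicontinuity fails.
\end{example}


\section{Set-inclusion points and applications}   \label{Sect:3}

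\subsection{Set-inclusion points}

The terminology below is again that of \cite{Uder15}.

\begin{definition}
The {\it set-inclusion points} of a pair of mappings
$\Phi,\,\Psi:X\rightrightarrows Y$ are the elements of
$$
   \Inc{\Phi}{\Psi}=\{x\in X:\ \Phi(x)\subseteq\Psi(x)\}.
$$
\end{definition}

The following statement is \cite[Theorem 3.3]{Uder15} with the
assumptions of completeness and upper semicontinuity deleted.

\begin{theorem}   \label{thm:main}
Let $X$, $Y$ be metric spaces and let $\Phi,\,\Psi:X\rightrightarrows Y$.
Assume that:
\begin{enumerate}

\item[(i)] $\Psi$ is set-covering on $X$ with constant $\alpha>0$;

\item[(ii)] $\Phi$ has bounded values and is Lipschitz on $X$ with
constant $\beta\in[0,\alpha)$.

\end{enumerate}
Then $\Inc{\Phi}{\Psi}$ is nonempty and
\begin{equation}   \label{in:erbo}
   \dist{x}{\Inc{\Phi}{\Psi}}\le
   \frac{\exc{\Phi(x)}{\Psi(x)}}{\alpha-\beta},\quad\forall x\in X.
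\end{equation}
More precisely, for each $x\in X$ there is $u\in\Inc{\Phi}{\Psi}$ such
that $d(u,x)$ does not exceed the right-hand side of \eqref{in:erbo}.
\end{theorem}

\begin{proof}
Fix $x\in X$ and put $r=\exc{\Phi(x)}{\Psi(x)}/(\alpha-\beta)$. This
number is finite, as $\Phi(x)$ is bounded and $\Psi(x)$ is nonempty. If
$r=0$, then $\Phi(x)\subseteq\Psi(x)$ because $\Psi(x)$ is closed, and
one takes $u=x$. If $r>0$, take $u$ as in \eqref{in:setcov}. Then
$d(u,x)\le r$, so \eqref{in:triangle} and (ii) give
\begin{align*}
   \exc{\Phi(u)}{\Psi(x)}
   &\le\exc{\Phi(u)}{\Phi(x)}+\exc{\Phi(x)}{\Psi(x)}\\
   &\le\beta r+(\alpha-\beta)r=\alpha r.
\end{align*}
Hence $\Phi(u)\subseteq\ball{\Psi(x)}{\alpha r}\subseteq\Psi(u)$.
\end{proof}

\begin{remark}
Write $e=\exc{\Phi(x)}{\Psi(x)}$. The proof in \cite{Uder15} invokes
set-covering at a point $x$ with the radius $e/\alpha$. That suffices to
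cover $\Phi(x)$, but $\Phi$ changes on passing to the new point, and an
excess as large as $(\beta/\alpha)e$ may remain. The variational
principle serves to dispose of this remainder. One could instead repeat
the step and sum a geometric series, in the manner of
\cite{Arut07,Nadl69}, but one would still have to produce a limit and
show that it is a solution.

The radius used above solves $\alpha r=e+\beta r$, in analogy with the
radius of the usual invariant ball of a contraction. With this choice,
$\ball{\Psi(x)}{\alpha r}$ contains $\Phi(z)$ for {\it every}
$z\in\ball{x}{r}$. It is therefore irrelevant where $u$ falls in that
ball, and no remainder arises.
\end{remark}

Three elementary examples mark the limits of Theorem \ref{thm:main}.

\begin{example}
(i) The constant in \eqref{in:erbo} is optimal. In Example
\ref{ex:halfline} take $h=0$ and $\Phi(x)=\{\beta x+1\}$. Then
$\Inc{\Phi}{\Psi}=[1/(\alpha-\beta),+\infty)$ and
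$\exc{\Phi(x)}{\Psi(x)}=\max\{0,\,1-(\alpha-\beta)x\}$, so
\eqref{in:erbo} is an equality for all $x$. If $\beta=\alpha$, the same
pair has no set-inclusion point.

(ii) Under ordinary covering, completeness cannot be dropped even for
single-valued mappings. On $X=Y=(0,+\infty)$, the mapping $\Psi(x)=\{x\}$
is covering with constant $1$ and $\Phi(x)=\{x/2\}$ is Lipschitz with
constant $1/2$, but $\Inc{\Phi}{\Psi}=\varnothing$.

(iii) Upper semicontinuity retains its role in the separate question of
whether $\Inc{\Phi}{\Psi}$ is closed (see \cite[Remark 3.2]{Uder15}). In
Example \ref{ex:halfline}, the choice $\alpha=1$, $h(x)=\lceil x\rceil$
and $\Phi\equiv\{3\}$ gives $\Inc{\Phi}{\Psi}=(1,+\infty)$.
\end{example}

For $\Psi:X\rightrightarrows X$, let $\SFix{\Psi}$ be the set of
{\it strongly fixed points} of $\Psi$, that is, of those $u$ for which
$\ball{u}{\epsilon}\subseteq\Psi(u)$ with some $\epsilon>0$. The next
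estimate was obtained in \cite[Proposition 3.6]{Uder15} for upper
semicontinuous mappings on a vector space with a complete, shift
invariant metric. The one-step argument needs none of these assumptions.

\begin{proposition}
Let $X$ be a metric space and let $\Psi:X\rightrightarrows X$ be
set-covering on $X$ with constant $\alpha>1$. Then $\SFix{\Psi}$ is
nonempty and
$$
   \dist{x}{\SFix{\Psi}}\le\frac{\dist{x}{\Psi(x)}}{\alpha-1},
   \quad\forall x\in X.
$$
In particular, every fixed point of $\Psi$ lies in the closure of
$\SFix{\Psi}$.
\end{proposition}

\begin{proof}
Fix $x\in X$ and any $r>\dist{x}{\Psi(x)}/(\alpha-1)$. Take $u$ as in
\eqref{in:setcov} and put $\epsilon=(\alpha-1)r-\dist{x}{\Psi(x)}>0$.
Every $y\in\ball{u}{\epsilon}$ satisfies
$$
   \dist{y}{\Psi(x)}\le\epsilon+r+\dist{x}{\Psi(x)}=\alpha r,
$$
and so belongs to $\Psi(u)$. Thus $u\in\SFix{\Psi}$ and
$\dist{x}{\SFix{\Psi}}\le r$. It remains to take the infimum over $r$.
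\end{proof}

\subsection{An application to exact penalization}

Given $\varphi:X\longrightarrow\R\cup\{\pm\infty\}$, consider the problem
$$
   \min\varphi(x)\quad\hbox{ subject to }\quad x\in\Inc{\Phi}{\Psi}
   \leqno({\mathcal P})
$$
and the penalized functions
$\varphi_l(x)=\varphi(x)+l\cdot\exc{\Phi(x)}{\Psi(x)}$. Theorem
\ref{thm:main} removes completeness and upper semicontinuity from
\cite[Theorem 3.7]{Uder15} as well. The passage from an error bound to an
exact penalty is the standard one (compare
\cite[Proposition 2.4.3]{Clar83}).

\begin{proposition}
Let $\Phi$ and $\Psi$ be as in Theorem \ref{thm:main}. Let $\bar x$ solve
$({\mathcal P})$ locally, and let $\varphi$ be finite and Lipschitz with
constant $l_\varphi$ near $\bar x$. Then $\bar x$ is a local minimizer of
$\varphi_l$ on $X$ whenever $l\ge l_\varphi/(\alpha-\beta)$.
\end{proposition}

\begin{proof}
Choose $\rho>0$ so that both the Lipschitz estimate and the constrained
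minimality of $\bar x$ hold on $\ball{\bar x}{\rho}$. Given
$x\in\ball{\bar x}{\rho/2}$, let $u$ be provided by Theorem
\ref{thm:main}, and let $v$ be a point of $\{u,\bar x\}$ nearest to $x$.
Then $v\in\Inc{\Phi}{\Psi}$ and $d(v,\bar x)\le 2d(x,\bar x)\le\rho$.
Since $d(v,x)\le d(u,x)$, it follows that
\[
   \varphi_l(\bar x)=\varphi(\bar x)\le\varphi(v)
   \le\varphi(x)+l_\varphi d(u,x)\le\varphi_l(x). \qedhere
\]
\end{proof}


\end{document}
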